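# Growth of Order Two, Four, or Unbounded: Nuclear Norm Matrix Completion without a Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence analysis of active subspace selection assumes that no singular value sits exactly at the threshold. We ask what rate the observation pattern of a matrix completion problem guarantees when this assumption is dropped. For patterns built from blocks according to a fixed template, the answer is governed by one graph, the square of the line graph of the template. The worst-case growth order of the objective is 2 if this graph is complete. It is exactly 4 if the graph is chordal but not complete, whatever the block sizes. Otherwise it is at least $b-1$ for blocks of size $b$. This linear bound is tight up to a constant factor for one template, while for another the order is exponential in $b$.

In the chordal case, Soft-Impute and active subspace selection with exact inner solves have objective error $O(t^{-2})$ for all data, with data-dependent constants, and Soft-Impute can attain this rate. In the non-chordal case with $b\ge4$, there are data and starting points for which Soft-Impute is no faster than $t^{-1-2/(b-3)}$.

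## 1. Introduction

We consider the matrix completion problem

$$\min_{X\in\mathbb R^{m\times n}} F(X)=\frac12\|\Pi_\Omega(X-A)\|^2+\lambda\|X\|_*, \tag{1}$$

where $\lambda>0$, the *pattern* $\Omega$ is the set of observed cells, and $\Pi_\Omega$ sets all other entries to zero. Write $f$ for the first term.

Hsieh & Olsen (2014) solve (1) by repeatedly minimizing over an active subspace, which is read off from a step of Soft-Impute (Mazumder et al., 2010). Their linear-rate analysis assumes a gap: no singular value of $X^*-\nabla f(X^*)$ equals $\lambda$. This condition concerns the unknown solution. The pattern is known in advance, and is often chosen by design. So it is natural to ask:

*What rate does a given pattern guarantee, with no assumption on the data?*

The rate is governed by the growth order, the exponent $\gamma$ in the inequality $F(X)-F^*\ge c\,\mathrm{dist}(X,\mathcal X^*)^\gamma$. General semidefinite theory only gives an exponent that is exponential in the dimension. The resulting rate is barely better than the universal $O(1/t)$.

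Designed patterns usually consist of blocks, in which groups of rows are observed on groups of columns according to a small template. We attach a *link graph* to the template and prove the following classification for blocks of size $b\ge4$.

| Link graph | Worst-case growth order | Worst-case objective error of Soft-Impute |
|---|---|---|
| complete | $2$ | geometric |
| chordal, not complete | $4$ | $\Theta(t^{-2})$ |
| not chordal | at least $b-1$ | at least $c\,t^{-1-2/(b-3)}$ |

The rates are asymptotic for a fixed instance and starting point. The table shows that if the growth order of a template stays bounded as the blocks grow, then it is 2 or 4.

The first row is the triangular case, which is close to known results and is included for completeness. Our contributions are the other two rows, and the fact that both $\Theta(b)$ and $2^{\Theta(b)}$ occur in the last row.

Section 2 gives background and related work. Section 3 determines the growth order, and Section 4 derives the convergence rates. Proofs are in the Appendix.

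## 2. Background Material

We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $\Pi_\Omega^\perp=I-\Pi_\Omega$. The set of minimizers of (1) is $\mathcal X^*$, and $\Delta(X)=F(X)-F^*$. The sublevel sets of $F$ are compact.

### 2.1. Optimality and growth

A matrix $X^*$ is optimal if and only if $Z=\Pi_\Omega(A-X^*)/\lambda$ satisfies $\|Z\|_2\le1$ and $\langle Z,X^*\rangle=\|X^*\|_*$. Expanding the square then gives

$$\Delta(X)=\frac12\|\Pi_\Omega(X-X^*)\|^2+\lambda\big(\|X\|_*-\langle Z,X\rangle\big), \tag{2}$$

and both terms are nonnegative.

**Definition 1.** $F$ has *growth of order* $\gamma\ge2$ if on each sublevel set $\Delta(X)\ge c\,\mathrm{dist}(X,\mathcal X^*)^\gamma$ for some $c>0$. The *growth order of the pattern*, $\gamma(\Omega)$, is the infimum of those $\gamma$ for which this holds for every $A$ and $\lambda$. The constant $c$ may depend on $A$ and $\lambda$.

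### 2.2. The two algorithms

Soft-Impute minimizes the auxiliary function

$$Q(X,X_t)=F(X)+\frac12\|\Pi_\Omega^\perp(X-X_t)\|^2$$

over $X$. The minimizer is $S_\lambda(\Pi_\Omega A+\Pi_\Omega^\perp X_t)$, where $S_\lambda$ soft-thresholds the singular values.

Active subspace selection combines the column spaces of this matrix and of $X_t$ into a basis $U_A$, and their row spaces into a basis $V_A$. It then minimizes $F(U_ASV_A^\top)$ over $S$. We call the method *exact* when the SVD and the sub-problem are both solved exactly. Soft-Impute and the exact method both satisfy

$$F(X_{t+1})\le\min_XQ(X,X_t). \tag{3}$$

### 2.3. Related work

The $O(1/t)$ rate of Soft-Impute is proved in (Mazumder et al., 2010). The gap assumption is a form of strict complementarity. Under strict complementarity, growth of order 2 follows from (Zhou & So, 2017); see also (Cui et al., 2017). Zhou and So also give a $2\times2$ counterexample without it, which we adapt in Theorem 5(a). Fadili et al. (2023) characterize growth of order 2 at a given unique solution. Linear rates for Frank–Wolfe variants (Ding et al., 2020; Garber, 2025) also rely on growth of order 2. These results do not bound the order when it exceeds 2.

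For triangular patterns, uniqueness of the minimum nuclear norm completion is a case of the noncommutative Gleason–Whitney theorem (Blecher & Labuschagne, 2007).

The closest work concerns positive semidefinite (PSD) completion. Sturm (2000) bounds the error exponent of a semidefinite system in terms of its singularity degree. This degree is at most one for PSD completion on a chordal graph (Drusvyatskiy et al., 2015). Tanigawa (2017) proves the converse and constructs graphs of large singularity degree.

That theory does not directly settle our question. The graph of observed cells in (1) is bipartite, so it fails to be chordal as soon as one $2\times2$ submatrix is observed. Also, a large singularity degree does not by itself force a bad exponent.

Squares of line graphs arise in the study of induced matchings (Cameron, 1989), and their chordality is studied in (Scheidweiler & Wiederrecht, 2018). The passage from growth to upper bounds on rates is standard (Bolte et al., 2017). For the converse we adapt an idea of Kurdyka et al. (2000), who track the ratio of the objective to a power of the distance along gradient trajectories.

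## 3. The Growth Order of a Pattern

### 3.1. Templates and the link graph

A *line* is a row or a column. We regard a pattern as a bipartite graph whose vertices are the lines and whose edges are the observed cells. Two rows, or two columns, are *nested* if the neighbors of one are all neighbors of the other.

A *block pattern with template* $H$ is obtained from a pattern $H$ by replacing each line with a nonempty *group* of identical lines. If all groups have size $b$, we write $H[b]$. Every pattern is a block pattern with itself as template.

**Definition 2.** Observed cells $(i,j)$ and $(i',j')$ are *linked* if at least one of $(i,j')$ and $(i',j)$ is observed. The *link graph* $L(\Omega)$ has the observed cells as vertices and joins distinct linked cells.

This is the square of the line graph of $\Omega$. Cells on a common line are always linked. The graph is complete exactly when all rows are pairwise nested.

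A *hole* is an induced cycle of length at least four, and a graph is *chordal* if it has no hole. For a block pattern, $L(\Omega)$ arises from $L(H)$ by replacing each vertex with a clique of twins. A hole cannot contain two adjacent twins. So $L(\Omega)$ is complete, or chordal, if and only if $L(H)$ is.

Chordality can be read from the template. A *crossed square* is a fully observed $2\times2$ submatrix whose two rows are not nested in $H$ and whose two columns are not nested in $H$.

**Theorem 3.** *$L(H)$ is chordal if and only if $H$ has no induced cycle of length at least six and no crossed square.*

Here are some standard designs.

- **File matching.** Two sources share one group of variables and each has a private group. The template is a path, and the link graph is chordal but not complete. More generally, every forest has a chordal link graph.
- **Three-form design.** Each of three groups of respondents skips a different group of questions. The template contains an induced six-cycle, so the link graph is not chordal.
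- **Rotating panel.** Cohort $i$ is observed in periods $i,\dots,i+w-1$. For $w=2$ the template is a path. For $w\ge3$ and at least four cohorts, rows $2,3$ and columns $3,w+1$ form a crossed square.

### 3.2. Upper bounds

**Theorem 4.** *For every pattern $\Omega$, every $A$ and every $\lambda>0$, the function $F$ has growth of order*

*(a) $2$, if $L(\Omega)$ is complete;*

*(b) $4$, if $L(\Omega)$ is chordal;*

*(c) $2^{m+n+1}$, in all cases.*

The main statement is (b). It needs neither strict complementarity nor uniqueness of the solution.

The proof passes to the PSD matrix with diagonal blocks $(XX^\top)^{1/2}$ and $(X^\top X)^{1/2}$ and off-diagonal block $X$. Near-optimality pins down many more entries of this matrix than the observed ones. The graph of these entries turns out to be chordal whenever $L(\Omega)$ is.

### 3.3. Lower bounds

**Theorem 5.** *Let $\Omega$ be a block pattern with template $H$, let $\lambda>0$, and let $d\ge2$ be an integer. In each case below there is an $A$ for which $F$ has a unique minimizer and has no growth of any order less than the stated value.*

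*(a) $4$, if $L(H)$ is not complete.*

*(b) $2d$, if $L(H)$ is not chordal and all groups have size at least $2d$.*

*(c) $2^d$, if $L(H)$ has an induced $K_{2,3}$ and all groups have size at least $2d$.*

The construction for (b) places a Jordan block of size $d$ around a hole. In view of (c), one might expect (b) to improve to an exponential bound. It does not. Consider the following templates, in which 1 marks an observed cell:

$$H_0=\begin{pmatrix}1&1&1&0\\1&1&0&1\\1&0&0&0\\0&1&0&0\end{pmatrix},\qquad H_1=\begin{pmatrix}I_2&\mathbf 1_{2\times3}\\ \mathbf 1_{3\times2}&I_3\end{pmatrix}.$$

The upper left corner of $H_0$ is a crossed square. The diagonal cells of $H_1$ induce a $K_{2,3}$ in $L(H_1)$.

**Theorem 6.** *For every block pattern with template $H_0$, every $A$ and every $\lambda>0$, the function $F$ has growth of order $16(m+n)$.*

Taking $d=\lfloor b/2\rfloor$ in Theorem 5 and combining it with Theorems 4 and 6 gives the classification. For $b\le3$ the bound $b-1$ is trivial.

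**Corollary 7.** *Let $\Omega$ be a block pattern with template $H$ whose groups have size at least $b$. Then*

$$\gamma(\Omega)\ \begin{cases}=2&\text{if }L(H)\text{ is complete},\\ =4&\text{if }L(H)\text{ is chordal and not complete},\\ \ge b-1&\text{if }L(H)\text{ is not chordal}.\end{cases}$$

*Moreover, $b-1\le\gamma(H_0[b])\le128\,b$ and $\gamma(H_1[b])=2^{\Theta(b)}$.*

## 4. Convergence Analysis

In this section, constants may depend on the instance and the starting point. We first record the standard upper bound.

**Theorem 8.** *Suppose $F$ has growth of order $\gamma$ and $\{X_t\}$ satisfies (3). If $\gamma=2$, then $\Delta(X_t)$ decreases geometrically. If $\gamma>2$, then*

$$\Delta(X_t)=O(t^{-\gamma/(\gamma-2)}),\qquad \mathrm{dist}(X_t,\mathcal X^*)=O(t^{-1/(\gamma-2)}).$$

Theorem 5 produces points near which the objective is very flat. A lower bound on the rate needs more, namely a single run that stays in the flat region forever. The next theorem provides one.

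**Theorem 9.** *Suppose $F$ has a unique minimizer $X^*$ and does not have growth of order 2. Then $F$ has a smallest growth order $\gamma>2$. For a nonempty open set of starting points, Soft-Impute satisfies*

$$\Delta(X_t)=\Theta(t^{-\gamma/(\gamma-2)}),\qquad \|X_t-X^*\|=\Theta(t^{-1/(\gamma-2)}).$$

Applying these results to Theorems 4 and 5 gives the rates stated in the introduction.

**Corollary 10.** *Let $\Omega$ be a block pattern with template $H$.*

*(a) Suppose $L(H)$ is chordal. For all data and starting points, Soft-Impute and exact active subspace selection satisfy $\Delta(X_t)=O(t^{-2})$ and $\mathrm{dist}(X_t,\mathcal X^*)=O(t^{-1/2})$. If $L(H)$ is complete, the convergence is geometric. Otherwise Soft-Impute attains both rates for some data and an open set of starting points.*

*(b) Suppose $L(H)$ is not chordal and all groups have size at least $b\ge4$. For some data with a unique minimizer and an open set of starting points, Soft-Impute satisfies, for some $c>0$ and all large $t$,*

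$$\Delta(X_t)\ge c\,t^{-1-2/(b-3)},\qquad \|X_t-X^*\|\ge c\,t^{-1/(b-3)}.$$

For example, a rotating panel with window 2 guarantees the rate $t^{-2}$ at every size. With window 3 and at least four cohorts, no exponent greater than 1 is valid for Soft-Impute at all sizes.

## 5. Conclusions

A template has a growth order bounded independently of its block sizes exactly when its link graph is chordal. The order is then 2 or 4.

These are worst-case statements. The slow instances violate strict complementarity, and the slow starting points need not include zero. The lower bounds on rates concern Soft-Impute only, and we do not know whether the sub-problem solves of active subspace selection improve on them. We also leave open which non-chordal templates have linear growth order and which have exponential growth order.

## 6. Appendix

### 6.1. Proof of Theorem 3

*Proof.* Two parallel lines are not nested exactly when some cell of one is unlinked to some cell of the other.

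Given a crossed square, take unlinked cells $e_1,e_3$ in its two rows and unlinked cells $e_2,e_4$ in its two columns. The four entries of the square link each of $e_1,e_3$ to each of $e_2,e_4$. This is a hole.

Given an induced cycle with edges $f_1,\dots,f_{2k}$, two of these edges are linked exactly when their cyclic distance is at most 2. So $f_2,f_4,\dots,f_{2k}$ is a hole if $k\ge4$, and $f_1,f_2,f_4,f_5$ is a hole if $k=3$.

Conversely, let $e_1,\dots,e_\ell$ be a hole of $L(H)$, with indices modulo $\ell$. Consider the subgraph of $H$ induced by the endpoints of these edges. Give each of its vertices $u$ a label $a(u)$ such that $u\in e_{a(u)}$. For adjacent $u,v$, the difference $a(v)-a(u)$ is congruent to a unique $\delta(u,v)\in\{-1,0,1\}$. The sum of $\delta$ along any closed walk is a multiple of $\ell$.

For each $k$, choose adjacent vertices $u_k\in e_k$ and $v_k\in e_{k+1}$. An edge of the hole through either vertex is linked to both $e_k$ and $e_{k+1}$, so both labels lie in $\{k,k+1\}$. The vertices $v_k$ and $u_{k+1}$ are equal or adjacent, so their labels cannot be $k$ and $k+2$. Hence the closed walk $u_1,v_1,u_2,v_2,\dots$, with stationary steps omitted, has sum $\ell$.

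Take a shortest closed walk with nonzero sum. It is an induced cycle, since a repeated vertex or a chord would split it into two shorter closed walks whose sums add. Its length is even and at least $\ell$.

If the length is at least six, we are done. Otherwise the length and $\ell$ both equal four, and the labels are consecutive around the cycle. Opposite vertices then lie on unlinked cells, so the cycle is a crossed square. □

### 6.2. Proof of Theorem 4

We first reduce the problem to PSD completion. Let $G$ be a graph on $p$ vertices. The *$G$-entries* of a symmetric $p\times p$ matrix are those on the diagonal and on the edges of $G$.

We say that $G$ has *exponent* $\kappa\in(0,1]$ if the following holds for every $P^*\succeq0$. Whenever $P\succeq0$ has $G$-entries within $\eta$ of those of $P^*$, there is a $P'\succeq0$ with the same $G$-entries as $P^*$ and $\|P-P'\|=O(\eta^\kappa)$. Here $\eta\to0$, and the constant may depend on $P^*$. Such matrices $P$ are bounded, because their diagonals are.

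Call two lines of $\Omega$ *tied* if every observed cell of one is linked to every observed cell of the other. This defines the *tie graph* on the $m+n$ lines. If $(i,j)\in\Omega$, then row $i$ and column $j$ are tied.

**Lemma 11.** *If the tie graph has exponent $\kappa$, then $F$ has growth of order $2/\kappa$.*

*Proof.* Fix a minimizer $X^*$ and the matrix $Z$ in (2). By compactness it suffices to treat $X$ with $\eta=\sqrt{\Delta(X)}$ small. For a reduced SVD $X=U\Sigma V^\top$, put

$$P=\begin{pmatrix}U\\V\end{pmatrix}\Sigma\begin{pmatrix}U\\V\end{pmatrix}^{\!\top},\qquad \hat Z=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}.$$

Define $P^*$ from $X^*$ in the same way, and let $E=P-P^*$. Since $0\preceq I-\hat Z\preceq2I$ and $P\succeq0$,

$$\|(I-\hat Z)P\|^2\le2\|P\|_2\,\langle I-\hat Z,P\rangle=8\|X\|_2\big(\|X\|_*-\langle Z,X\rangle\big).$$

By (2), the right side is $O(\eta^2)$, and it vanishes at $X^*$. Thus $(I-\hat Z)E=O(\eta)$. As $E$ is symmetric,

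$$E=\hat ZE+O(\eta)=\hat ZE\hat Z+O(\eta). \tag{4}$$

Equation (2) also gives $E_{uv}=O(\eta)$ whenever $uv$ is an observed cell. We extend this bound to all equal or tied lines $u,v$, using that $Z$ is supported on $\Omega$.

1. Suppose $u,v$ are equal or parallel. Then they are nested, say with every neighbor of $u$ a neighbor of $v$. In $(\hat ZE)_{uv}=\sum_w\hat Z_{uw}E_{wv}$, every nonzero term has $wv$ observed.
2. Suppose $u$ is a row, $v$ is a column, and $uv$ is not observed. Any observed cells $uu'$ and $v'v$ are linked, so $u'v'$ is observed. In $(\hat ZE\hat Z)_{uv}=\sum\hat Z_{uu'}E_{u'v'}\hat Z_{v'v}$, every nonzero term therefore has $u'v'$ observed.

In both cases (4) gives $E_{uv}=O(\eta)$.

So there is a $P'\succeq0$ within $O(\eta^\kappa)$ of $P$ that agrees with $P^*$ on the diagonal and on all tied pairs. Its off-diagonal block $X'$ satisfies $\Pi_\Omega X'=\Pi_\Omega X^*$ and

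$$\|X'\|_*\le\tfrac12\operatorname{tr}P'=\|X^*\|_*.$$

Hence $X'$ is optimal, and $\|X-X'\|=O(\Delta(X)^{\kappa/2})$. □

The next lemma follows from (Drusvyatskiy et al., 2015) and (Sturm, 2000). We include a direct proof.

**Lemma 12.** *A chordal graph has exponent $1/2$.*

*Proof.* Write $P$ as the Gram matrix of vectors $x_v\in\mathbb R^p$. Order the vertices so that the earlier neighbors of each vertex form a clique. In this order we construct vectors $y_v=x_v+O(\sqrt\eta)$ whose Gram matrix has the $G$-entries of $P^*$.

Let $K$ be the set of earlier neighbors of $v$, and let $K'=K\cup\{v\}$. The matrix with columns $x_u$, $u\in K'$, equals $W(P_{K'K'})^{1/2}$ for some $W$ with orthonormal columns. Let $z_u$ be the columns of $W(P^*_{K'K'})^{1/2}$. The inequality $\|B^{1/2}-C^{1/2}\|_2\le\|B-C\|_2^{1/2}$ for $B,C\succeq0$ gives $z_u=x_u+O(\sqrt\eta)$.

The families $(z_u)_{u\in K}$ and $(y_u)_{u\in K}$ both have Gram matrix $P^*_{KK}$. The same fixed linear combinations therefore turn them into orthonormal bases of their spans, and these bases are $O(\sqrt\eta)$ apart.

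Rotate the first basis onto the second, one vector at a time. Each rotation acts in the plane of the current vector and its target. It is $I+O(\sqrt\eta)$, and it fixes the vectors already matched. The product $R=I+O(\sqrt\eta)$ maps $z_u$ to $y_u$ for all $u\in K$. Set $y_v=Rz_v$. □

*Proof of Theorem 4.* If $L(\Omega)$ is complete, so is the tie graph, and a complete graph has exponent 1. This proves (a).

For (b) we use two standard facts. A graph is chordal if and only if it is the intersection graph of a family of subtrees of a tree (Gavril, 1974). Also, pairwise intersecting subtrees have a common vertex.

Represent $L(\Omega)$ by subtrees $T_e$. For a line $u$, let $T_u$ be the intersection of the $T_e$ over the observed cells of $u$, or the whole tree if there are none. These cells are pairwise linked, so $T_u$ is a nonempty subtree. By the second fact, $T_u$ meets $T_v$ exactly when $u$ and $v$ are tied. So the tie graph is chordal, and Lemmas 11 and 12 apply.

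For (c) we use the bound of (Sturm, 2000). If an affine space $\mathcal A$ of symmetric $p\times p$ matrices meets the PSD cone, then every $P\succeq0$ in a bounded set is within $O(\mathrm{dist}(P,\mathcal A)^{2^{-p}})$ of the intersection. So every graph on $p=m+n$ vertices has exponent $2^{-p}$, and Lemma 11 applies. □

### 6.3. Proof of Theorem 5

*Proof.* We first embed PSD completion into (1), and then construct the PSD instances.

**The embedding.** Let $\Gamma$ be an induced subgraph of $L(H)$, with vertices $(i_k,j_k)$. For each $k$, choose $d_k$ rows from group $i_k$ and $d_k$ columns from group $j_k$, with all chosen lines distinct. They form a square submatrix whose diagonal blocks are observed. For $k\ne k'$, at least one of the blocks $(k,k')$ and $(k',k)$ is observed exactly when $kk'$ is an edge of $\Gamma$. We call the diagonal blocks and the blocks on edges of $\Gamma$ *specified*.

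In case (a), $\Gamma$ consists of two unlinked cells and $d_k=1$. In cases (b) and (c), $\Gamma$ is a hole or a $K_{2,3}$, and $d_k\le d$. These graphs have no triangles, so each line of $H$ contains at most two of the cells. Groups of size $2d$ therefore suffice.

We identify a matrix on this submatrix with its extension by zeros. Given $P^*\succeq0$, take $A=P^*+\lambda I$. Then $P^*$ is optimal, with $Z=I$.

The last term of (2) vanishes exactly when $u^\top Zv=1$ for every singular pair $(u,v)$ of $X$ with nonzero singular value. This means that $X$ is a PSD matrix on the submatrix. So the minimizers are the PSD matrices with the specified blocks of $P^*$, and

$$\Delta(P)=\tfrac12\|\Pi_\Omega(P-P^*)\|^2\qquad\text{for all }P\succeq0. \tag{5}$$

For (a), take $P^*=\mathrm{diag}(1,0)$, which is the only PSD matrix with this diagonal. The matrix $P=(1,\tau)^\top(1,\tau)$ has $\Delta(P)=\tau^4/2$ and $\|P-P^*\|\ge\tau$.

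**The instance on a hole.** Let $\Gamma$ be the cycle $1,2,\dots,\ell$. Let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$, and define $N$ by $Ne_1=0$ and $Ne_{i+1}=e_i$. Put $M_1=I$ and $M_3=N-I$, and define the $2d\times d$ matrices

$$W_2=\begin{pmatrix}I\\0\end{pmatrix},\qquad W_4=\dots=W_\ell=\begin{pmatrix}0\\I\end{pmatrix},\qquad W_k=W_2+W_4M_k\quad(k=1,3).$$

Let $P^*$ have blocks $W_k^\top W_{k'}$.

**Uniqueness.** Let a minimizer have blocks $V_k^\top V_{k'}$. The specified blocks force $V_4=\dots=V_\ell$. Put $T=V_2^\top V_4$, and put $E_k=V_k-V_2-V_4M_k$ for $k=1,3$. Apart from $T$, all inner products among $V_k,V_2,V_4$ are the same as in $P^*$. Hence $\|E_ke_i\|^2=2e_i^\top TM_ke_i$, and

$$\|E_1e_i\|^2+\|E_3e_i\|^2=2e_i^\top TNe_i,\qquad V_2^\top E_1=-T. \tag{6}$$

If $TNe_i=0$, then (6) gives $E_1e_i=E_3e_i=0$, and so $Te_i=0$. Since $Ne_1=0$ and $Ne_{i+1}=e_i$, induction gives $T=0$ and $E_1=E_3=0$. The minimizer is therefore $P^*$.

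**Nearly optimal points.** Let $\theta=1/16$, and suppose $t_0,\dots,t_{d-1}>0$ satisfy

$$t_{i-1}\le\theta^2t_i,\qquad t_i^2\le\theta^2t_{i-1}\qquad(1\le i\le d-1), \tag{7}$$

$$t_i^2\le\theta^2t_{i-1}t_{i+1}\qquad(1\le i\le d-2). \tag{8}$$

Condition (7) implies that every $t_i\le\theta^4$. Now define

$$T=\sum_{i=1}^{d-1}t_i(e_{i+1}e_i^\top-e_ie_{i+1}^\top)+\frac12\sum_{i=1}^dt_{i-1}e_ie_i^\top,\qquad w(x)=\sum_{i=1}^dt_{i-1}x_i^2.$$

Direct expansion gives $x^\top TM_1x=w(x)/2$ and

$$x^\top TM_3x+t_0x_1^2=\frac{w(x)}2-\sum_{i=1}^{d-2}t_ix_ix_{i+2}+\frac12\sum_{i=1}^{d-1}t_{i-1}x_ix_{i+1}. \tag{9}$$

By Cauchy–Schwarz, each of the two sums is at most $\theta w(x)$ in absolute value. We use (8) for the first sum and (7) for the second.

By (7), every entry in row or column $i$ of the tridiagonal matrix $T$ has square at most $\theta^2t_{i-1}$. So $\|Tx\|^2$ and $\|T^\top x\|^2$ are at most $9\theta^2w(x)$. Also $w(Nx)\le w(x)$, so $\|TM_kx\|^2\le36\theta^2w(x)$. Since $\frac12-\frac32\theta\ge45\theta^2$, we obtain

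$$x^\top TM_kx+t_0\|x\|^2\ge\|TM_kx\|^2+\|T^\top x\|^2\qquad(k=1,3). \tag{10}$$

Let $\hat T=\begin{pmatrix}0&T\\T^\top&0\end{pmatrix}$ and $B=I+\hat T$. As $\|T\|_2\le1/2$, we have $B^{-1}\preceq I-\hat T+2\hat T^2$. Then (10) shows that

$$R_k:=W_k^\top W_k+2t_0I-W_k^\top B^{-1}W_k\succeq0\qquad(k=1,3).$$

Define

$$V_k=\begin{pmatrix}B^{-1/2}W_k\\R_k^{1/2}\end{pmatrix}\quad(k=1,3),\qquad V_k=\begin{pmatrix}B^{1/2}W_k\\0\end{pmatrix}\quad\text{otherwise},$$

and let $P$ have blocks $V_k^\top V_{k'}$. Its specified blocks equal those of $P^*$, except that $2t_0I$ is added to blocks $(1,1)$ and $(3,3)$. Its block $(2,4)$ is $T$, while that of $P^*$ is zero. By (5),

$$\Delta(P)=4d\,t_0^2,\qquad \|P-P^*\|\ge t_{d-1}. \tag{11}$$

Choose $t_{d-k}=16^{k^2}\tau^k$ for $k=1,\dots,d$. Then (8) holds with equality. The second inequality of (7) holds with equality at $i=d-1$, and the rest of (7) holds for small $\tau$. So $\Delta(P)=O(\tau^{2d})$ while $\|P-P^*\|\ge\tau$. This proves (b).

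**The instance on $K_{2,3}$.** Take $\ell=4$ above. Split block 3 into the indices $i\equiv0,1$ and the indices $i\equiv2,3\pmod4$, and leave the entries between the two parts unspecified. The graph of specified blocks is now $K_{2,3}$.

The uniqueness proof used only the diagonal of block $(3,3)$, so it still applies. The entries $(i,i+2)$ of that block are now free. We may therefore add to $R_3$ the symmetric matrix with quadratic form $2\sum_it_ix_ix_{i+2}$, without changing any specified entry. This cancels the first sum in (9), so (11) holds under (7) alone.

Choose $t_{d-1}=\tau$ and $t_{i-1}=256\,t_i^2$. Then (7) holds for small $\tau$, and $\Delta(P)=O(\tau^{2^d})$. This proves (c). □

### 6.4. Proof of Theorem 6

*Proof.* The only unlinked pairs of cells in $H_0$ are $\{(1,3),(2,4)\}$ and $\{(3,1),(4,2)\}$. Divide the $p=m+n$ lines of $\Omega$ into four classes, numbered 1 to 4. They consist of the groups through the cells $(1,3)$, $(3,1)$, $(2,4)$ and $(4,2)$, respectively. All pairs of lines are tied except those between classes 1 and 3 and those between classes 2 and 4. By Lemma 11, it suffices to show that this graph $G$ has exponent $1/(8p)$.

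We may take $P^*$ to have maximum rank among the PSD matrices with its $G$-entries. Let $\mathcal K=\ker P^*$. Let $P\succeq0$ have $G$-entries within $\eta$ of those of $P^*$, and write $\|\xi\|_P=(\xi^\top P\xi)^{1/2}$. We will prove

$$\|\xi\|_P=O(\delta)\quad\text{for each }\xi\in\mathcal K,\qquad\delta=\eta^{1/(8p)}. \tag{12}$$

This is enough. By (12), $P$ is within $O(\delta)$ of the affine space of symmetric matrices that annihilate $\mathcal K$ and have the $G$-entries of $P^*$. The nearest point of that space has smallest eigenvalue at least $-O(\delta)$. Since $P^*$ is positive definite on $\mathcal K^\perp$, a convex combination of this point with $P^*$, with weight $O(\delta)$ on $P^*$, is PSD.

**Chains.** Write $\xi^{(1)},\dots,\xi^{(4)}$ for the four parts of a vector $\xi\in\mathbb R^p$. For $x,y\in\mathcal K$, define the linear pencil

$$\mathcal P(\zeta)(x,y)=\big(x^{(3)},\ y^{(1)},\ x^{(2)}-y^{(2)},\ x^{(4)}+\zeta y^{(4)}\big).$$

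A *chain* of length $k$ at $\omega\ge0$ is a pair of polynomials $x(s),y(s)$ of degree less than $k$, with coefficients in $\mathcal K$, such that

$$\mathcal P(\omega+s)(x(s),y(s))\equiv0\pmod{s^k}.$$

The first three components then vanish identically. We also admit chains after *relabeling*, which means exchanging classes 1 and 3, or 2 and 4, or both. Let $\mathcal K_0\subseteq\mathcal K$ be the span of the coefficients of all chains.

Fix $\omega$ and a labeling, and let $\mathcal V_k\subseteq\mathcal K^2$ be the space of coefficients of $s^{k-1}$ in chains of length $k$. Then $\mathcal V_0=\{0\}$, and $\mathcal V_{k+1}$ is the preimage of $\mathcal P'(\omega)\mathcal V_k$ under $\mathcal P(\omega)$. This sequence is increasing, and it is constant as soon as two consecutive terms agree. A truncated chain is again a chain. So $\mathcal K_0$ is spanned by the coefficients of finitely many chains of length at most $2p$.

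**The bound (12) holds on $\mathcal K_0$.** Let $T$ be block $(2,4)$ of $P-P^*$. For bounded $\xi\in\mathcal K$ with $\xi^{(1)}=0$ or $\xi^{(3)}=0$,

$$\|\xi\|_P^2=2(\xi^{(2)})^\top T\xi^{(4)}+O(\eta).$$

The fourth part of $P\xi=(P-P^*)\xi$ is $T^\top\xi^{(2)}+O(\eta)$. Hence $\|T^\top\xi^{(2)}\|=O(\|\xi\|_P+\eta)$. For a chain of length $k\le2p$ and small $s>0$, it follows that

$$\begin{aligned}\|x(s)\|_P^2+(\omega+s)\|y(s)\|_P^2&=2(x^{(2)})^\top T\big(x^{(4)}+(\omega+s)y^{(4)}\big)+O(\eta)\\&=O\big(s^k\|x(s)\|_P+\eta\big).\end{aligned}$$

Put $\sigma=\eta^{1/(2k)}$. For $s\in[\sigma,2\sigma]$ this gives $\|x(s)\|_P=O(\sigma^k)$ and $\|y(s)\|_P=O(\sigma^{k-1/2})$. By polynomial interpolation on this interval, the coefficients of $s^j$ have seminorm $O(\sigma^{k-1/2-j})$. Since $j\le k-1$, this is $O(\sigma^{1/2})=O(\delta)$.

It remains to show that $\mathcal K_0=\mathcal K$.

**A surjectivity property.** Let $\mathcal K_0^{(i)}=\{\xi^{(i)}:\xi\in\mathcal K_0\}$ and

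$$\mathcal R=\mathcal K_0^{(3)}\times\mathcal K_0^{(1)}\times\mathcal K_0^{(2)}\times\mathcal K_0^{(4)}.$$

We claim that $\mathcal P(-1)$ maps $\mathcal K_0^2$ onto $\mathcal R$. This property is unchanged by relabeling and passes to sums of subspaces. So it suffices to check it for the span of the coefficients of one chain.

Collect these coefficients as the columns of matrices $X$ and $Y$. Then

$$X^{(3)}=0,\quad Y^{(1)}=0,\quad X^{(2)}=Y^{(2)},\quad X^{(4)}=-Y^{(4)}J,$$

where $J$ is a Jordan block with eigenvalue $\omega$. For $x=X(a+g)+Yc$ and $y=Xa+Y(c-h)$,

$$\mathcal P(-1)(x,y)=\big(Y^{(3)}c,\ X^{(1)}a,\ X^{(2)}(g+h),\ Y^{(4)}(h-Jg)\big).$$

The vectors $a,c,g,h$ are arbitrary and $I+J$ is invertible. This proves the claim.

**Chains span the kernel.** Suppose $\mathcal K_1=\mathcal K\cap\mathcal K_0^\perp$ is nonzero. Let $\pi_i\xi$ be the component of $\xi^{(i)}$ orthogonal to $\mathcal K_0^{(i)}$. Consider the symmetric matrices $E$ with quadratic forms

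$$(\pi_1\xi)^\top S(\pi_3\xi)+(\pi_2\xi)^\top S'(\pi_4\xi),$$

where $S,S'$ are arbitrary. They have zero $G$-entries and annihilate $\mathcal K_0$. None of them is positive definite on $\mathcal K_1$. Otherwise, for small $\epsilon>0$, the matrix $P^*+\epsilon E$ would be PSD and of larger rank than $P^*$.

By separation, there is a nonzero matrix $\Xi$, with linearly independent columns in $\mathcal K_1$, such that $\Xi\Xi^\top$ is orthogonal to all these $E$. That is,

$$(\pi_1\Xi)(\pi_3\Xi)^\top=0,\qquad(\pi_2\Xi)(\pi_4\Xi)^\top=0.$$

Let $\Phi$ and $\Psi$ be the orthogonal projections onto the row spaces of $\pi_1\Xi$ and $\pi_2\Xi$. Then $\pi_1\Xi$, $\pi_3\Xi$, $\pi_2\Xi$ and $\pi_4\Xi$ vanish on $\ker\Phi$, $\operatorname{ran}\Phi$, $\ker\Psi$ and $\operatorname{ran}\Psi$, respectively. The principal angle decomposition of two projections leaves two cases.

1. $\Phi$ and $\Psi$ have a common eigenvector $z$. After relabeling, $\pi_1\Xi z=0$ and $\pi_2\Xi z=0$. Take $v=(0,\Xi z)$ and $\omega=0$.
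2. There are unit vectors $g\in\operatorname{ran}\Phi$ and $h\in\ker\Phi$, and an angle $\vartheta\in(0,\pi/2)$, such that $g\cos\vartheta+h\sin\vartheta\in\operatorname{ran}\Psi$ and $g\sin\vartheta-h\cos\vartheta\in\ker\Psi$. Take $v=(\Xi g\sin\vartheta,\ \Xi h\cos\vartheta)$ and $\omega=\tan^2\vartheta$.

In both cases $0\ne v\in\mathcal K_1^2$ and $\mathcal P(\omega)v\in\mathcal R$.

The pencil $\mathcal P(\zeta):\mathcal K_0^2\to\mathcal R$ is onto at $\zeta=-1$, so it has a rational right inverse. Hence there is a rational function $u(s)$, with values in $\mathcal K_0^2$, such that $\mathcal P(\omega+s)u(s)=\mathcal P(\omega)v$. Choose $k\ge1$ so that $s^{k-1}u(s)$ has no pole at zero. Then

$$\mathcal P(\omega+s)\big[s^{k-1}(v-u(s))\big]=s^k\,\mathcal P'(\omega)v.$$

So the Taylor polynomial of degree $k-1$ of the bracket is a chain. Its coefficient of $s^{k-1}$ equals $v$ modulo $\mathcal K_0^2$. Thus $v\in\mathcal K_0^2$, a contradiction. Therefore $\mathcal K_0=\mathcal K$, and (12) holds. □

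### 6.5. Proof of Theorem 8

*Proof.* By (3), the iterates stay in one sublevel set. Put $\Delta_t=\Delta(X_t)$ and $d_t=\mathrm{dist}(X_t,\mathcal X^*)$, and assume $\Delta_t>0$. Evaluating $Q$ on the segment from $X_t$ to the nearest minimizer gives

$$\Delta_{t+1}\le(1-s)\Delta_t+\tfrac12s^2d_t^2\qquad(0\le s\le1).$$

Take $s=\min(1,\Delta_t/d_t^2)$ and use $d_t^2=O(\Delta_t^{2/\gamma})$. We get $\Delta_{t+1}\le\Delta_t-c\Delta_t^{1+\beta}$, where $\beta=1-2/\gamma$ and $c>0$.

If $\beta=0$, this is geometric decrease. Otherwise $\Delta_{t+1}^{-\beta}\ge\Delta_t^{-\beta}+c\beta$, so $\Delta_t=O(t^{-1/\beta})$. The growth inequality then bounds $d_t$. □

### 6.6. Proof of Theorem 9

*Proof.* We use three standard facts (Bochnak et al., 1998). Semialgebraic sets are closed under projection. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of small $r>0$ has a convergent expansion in rational powers of $r$, which may be differentiated term by term.

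For $y$ supported on the unobserved cells, let

$$\varphi(y)=\min\{\Delta(X):\Pi_\Omega^\perp(X-X^*)=y\}.$$

This function is finite, convex and semialgebraic, and it vanishes only at zero. Expand $\min_{\|y\|=r}\varphi(y)$ in powers of $r$. We obtain a rational $\gamma>0$ and constants $c,C>0$ such that

$$c\,r^\gamma\le\min_{\|y\|=r}\varphi(y)\le Cr^\gamma\qquad\text{for small }r. \tag{13}$$

By (2) and (13), $F$ has growth of order $\max(2,\gamma)$. The hypothesis then forces $\gamma>2$, and the upper bound in (13) excludes every smaller order.

**A gradient inequality in the flat region.** We first show that there are $\alpha,K>0$ such that

$$\|y\|\,\|g\|\ge(\gamma-K\|y\|^\alpha)\,\varphi(y) \tag{14}$$

whenever $y\ne0$ is small, $\varphi(y)\le8C\|y\|^\gamma$, and $g\in\partial\varphi(y)$.

For each small $r$, the pairs $(y,g)$ of this kind with $\|y\|=r$ form a nonempty compact set. Choose semialgebraically a pair $(y(r),g(r))$ that minimizes $\|g\|/\varphi(y)$ over this set. Since $\|y(r)\|=r$ and $\varphi(y(r))=\Theta(r^\gamma)$, the expansions give, for some $\alpha>0$,

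$$\|y'(r)\|=1+O(r^\alpha),\qquad \frac{r\,(\varphi\circ y)'(r)}{\varphi(y(r))}=\gamma+O(r^\alpha).$$

The function $s\mapsto\varphi(y(s))-\langle g(r),y(s)\rangle$ is minimized at $s=r$. So $(\varphi\circ y)'(r)=\langle g(r),y'(r)\rangle$, and Cauchy–Schwarz gives (14). By decreasing $\alpha$, we may assume $\alpha\le\gamma/2-1$.

**The iterates stay in the flat region.** Let $y_t=\Pi_\Omega^\perp(X_t-X^*)$, $r_t=\|y_t\|$ and $\varphi_t=\varphi(y_t)$. By the definition of $Q$, the point $y_{t+1}$ minimizes $\varphi(y)+\frac12\|y-y_t\|^2$. Hence $g_t=y_t-y_{t+1}$ lies in $\partial\varphi(y_{t+1})$, and

$$\varphi_t\ge\varphi_{t+1}+\|g_t\|^2,\qquad r_{t+1}\le r_t\le r_{t+1}+\|g_t\|. \tag{15}$$

Put $q_t=\varphi_t/r_t^\gamma$. Start from any $X_0$ with $r_0>0$ sufficiently small and $q_0<2C$. By (13), these points form a nonempty open set. We show by induction that $r_t>0$ and $q_t\le4C$ for all $t$.

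Assume this up to time $t$. Then (15) gives $\|g_t\|\le2\sqrt C\,r_t^{\gamma/2}$. Since $\gamma>2$ and $r_0$ is small, $r_{t+1}\ge r_t/2$ and

$$v:=r_t/r_{t+1}-1=O(r_{t+1}^\alpha).$$

In particular $q_{t+1}\le(1+v)^\gamma q_t\le8C$, so (14) applies to the pair $(y_{t+1},g_t)$. Together with (15), it yields

$$\frac{\varphi_t}{\varphi_{t+1}}\ge1+(\gamma-Kr_{t+1}^\alpha)\frac{\|g_t\|}{r_{t+1}}\ge1+(\gamma-Kr_{t+1}^\alpha)v.$$

Using $x-x^2/2\le\log(1+x)\le x$ for $x\ge0$, we get

$$\log\frac{q_{t+1}}{q_t}\le Kr_{t+1}^\alpha v+\frac{\gamma^2v^2}2\le K'\int_{r_{t+1}}^{r_t}\rho^{\alpha-1}\,d\rho,$$

where $K'$ is independent of $t$ and $X_0$. Summing over all steps so far gives $\log(q_{t+1}/q_0)\le K'r_0^\alpha/\alpha$. This is at most $\log2$ for small $r_0$, which completes the induction.

**The rate.** By Theorem 8, $r_t\to0$. For large $t$, let $s<t$ be the last index with $r_s\ge2r_t$. Then $r_s\le2r_{s+1}<4r_t$. By (15) and Cauchy–Schwarz,

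$$r_t\le r_s-r_t\le\sum_{j=s}^{t-1}\|g_j\|\le\sqrt{t\,\varphi_s}\le\sqrt{4Ct}\,(4r_t)^{\gamma/2}.$$

So $\|X_t-X^*\|\ge r_t\ge c'\,t^{-1/(\gamma-2)}$ for some $c'>0$. By (13), $\Delta(X_t)\ge\varphi_t\ge c\,r_t^\gamma$. These are the claimed lower bounds, and Theorem 8 gives the matching upper bounds. □
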